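# Low-Pass Filtered Unit Vector Extremum Seeking Control: A Symmetry Criterion for Stability on Quadratic Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit vector extremum seeking normalizes a gradient estimate in order to reach the optimum in finite time. Its existing analysis omits the low-pass filter that extracts the estimate, although without this filter the normalization retains only the sign of the measured signal. This paper restores the usual first-order filter, with cutoff $\omega_l$, and determines when the loop is stable. The map is quadratic with Hessian $H\succ0$, and the gain $K$ is any matrix with $-HK$ Hurwitz, so that the idealized loop is finite-time stable. In every dimension, the average Gradient-based loop is stable if and only if $HK$ is symmetric. In the symmetric case every nonzero solution converges at the exact exponential rate $\omega_l/3$, and none converges in finite time. Otherwise, however fast the filter, one solution leaves the optimum from rest and another oscillates around it periodically. For symmetric positive definite gains, with the spectra of $H$ and $K$ in a fixed compact positive interval, the worst residual error is of exact order $\|HK-KH\|/\omega_l$. In contrast, the average Newton-based loop converges for every symmetric positive definite gain and initial inverse Hessian estimate. For fast dither, these results give practical stability or instability of the non-average loops.

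## 1. Introduction

Extremum seeking control (ESC) optimizes an unknown map by perturbing its input with sinusoids and demodulating its output [2]. The Newton-based version [3] also estimates the inverse Hessian with a Riccati filter. Luo, Rodrigues, Oliveira and Krstic [1] replaced the proportional feedback in both schemes by unit vector control; see also the survey [4]. Their Gradient-based average model has the form $\dot G=-HK\,G/\|G\|$. It is finite-time stable whenever $-HK$ is Hurwitz, and hence for every positive diagonal gain. The same model underlies unit vector sliding mode design in general [5, 6].

This model assumes that the estimate is averaged before it is normalized. In a real loop a low-pass filter does the averaging, and the simulation parameters in [1] include one. Its dynamics are absent from the analysis, which raises the question studied here: **which gains still work when the filter is taken into account?**

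The scalar theory suggests that all of them do. A relay followed by one first-order lag converges exponentially, though not in finite time, and sustained chattering requires further lag. This goes back to Anosov [7] and belongs to the theory of second-order sliding [8, 9]; a recent treatment is [10]. Proportional ESC suggests the same answer, since it tolerates the filter for every positive diagonal gain.

For unit vector ESC the answer is different. On a quadratic map, with $-HK$ Hurwitz, the filtered average loop is stable exactly when $HK$ is symmetric (Theorem 1). A diagonal gain must therefore be equal on any two inputs that the Hessian couples. Theorem 2 measures the resulting error, and Theorem 3 treats the non-average loop. Theorem 4 shows that the Newton-based scheme is exempt from the restriction, so its advantage over the Gradient-based scheme concerns stability as well as speed. Theorem 1 applies equally to any unit vector sliding mode loop $\dot\sigma=-B\sigma/\|\sigma\|$, with $-B$ Hurwitz, into which a common first-order sensor lag is inserted. We know of no earlier necessary and sufficient condition for that problem with several inputs.

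The mechanism is a non-potential force acting against weak damping, as in the theory of circulatory forces [11]. Linear theory does not detect it here, because the eigenvalues of $HK$ may be real, positive and far apart. The main step is to construct solutions that keep turning around the origin, for every admissible planar matrix. The construction uses Brouwer degree, a positive kernel of the kind familiar from total positivity [12], and a logarithmic estimate that excludes collisions with the origin. A blow-up in the style of McGehee [13] then gives instability.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, and $C,\kappa$ denote positive constants that may change from line to line.

## 2. Gradient-based Unit Vector Extremum Seeking Control

Consider the static map

$$
y=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H=H^\top\succ0,\quad \theta\in\mathbb R^n. \tag{1}
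$$

A maximum is handled by changing the sign of $y$. The input is $\theta=\hat\theta+S(t)$, and the estimation error is $\tilde\theta=\hat\theta-\theta^*$. The dither and demodulation signals are

$$
S_i(t)=a_i\sin\omega_it,\qquad M_i(t)=\frac2{a_i}\sin\omega_it,\qquad \omega_i=\omega_i'\,\omega, \tag{2}
$$

with $a_i\neq0$ and positive rational $\omega_i'$.

**Assumption 1.** The numbers $2\omega_i'$, together with $\omega_i'+\omega_j'$ and $|\omega_i'-\omega_j'|$ for $i<j$, are nonzero and pairwise distinct.

This assumption is in force throughout. As in [3], the gradient estimate is produced by the filters

$$
\dot{\hat G}=\omega_l\big(M(t)(y-\eta)-\hat G\big),\qquad \dot\eta=\omega_h(y-\eta), \tag{3}
$$

where $\omega_l>0$ and $\omega_h\ge0$ are fixed.

### 2.1 Gradient-Based Unit Vector Control Law

Let $\mathcal U(x)=\{x/\|x\|\}$ for $x\ne0$, and let $\mathcal U(0)$ be the closed unit ball. The control law is

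$$
\dot{\hat\theta}=-Ku,\qquad u\in\mathcal U(\hat G). \tag{4}
$$

Solutions are absolutely continuous and satisfy the inclusion almost everywhere. They are unique as long as $\hat G\neq0$. The gain in [1] is $-K$ in this notation.

**Assumption 2.** With $B:=HK$, the matrix $-B$ is Hurwitz.

**Remark 1.** The filter cannot simply be dropped. With $\hat G=M(t)y$, as in the analysis of [1], the unit vector equals $\operatorname{sign}(y)M/\|M\|$. If $Q^*>0$, then $y>0$ and $\dot{\hat\theta}=-KM/\|M\|$ almost everywhere. This signal is odd and periodic, so $\hat\theta$ is periodic and does not depend on the map. Normalization and averaging do not commute, and the non-average estimates of [1] fail for that unfiltered loop.

### 2.2 Closed-loop System

The output is $y=Q^*+\frac12\tilde\theta^\top H\tilde\theta+S^\top H\tilde\theta+\frac12S^\top HS$. For frozen $\tilde\theta$, only the third term is odd in $t$. Since $M$ is odd and $MS^\top$ has mean $I$,

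$$
\dot{\tilde\theta}=-Ku,\qquad \dot{\hat G}=\omega_l\big(H\tilde\theta-\hat G+\Delta(\omega t,\tilde\theta,\eta)\big). \tag{5}
$$

Here $\Delta$ is a zero-mean trigonometric polynomial in its first argument, with coefficients polynomial in $(\tilde\theta,\eta)$. We write $X=(\tilde\theta,\hat G)$.

### 2.3 Time Scaling

Set

$$
\tau=\omega_lt,\qquad w=\omega_l\hat G,\qquad \xi=\omega_lH\tilde\theta, \tag{6}
$$

and use primes for derivatives in $\tau$. Then (5) becomes $\xi'=-Bu$ and $w'=\xi-w+\omega_l\Delta$, with $u\in\mathcal U(w)$.

### 2.4 Average Closed-Loop System

The discontinuous term in (5) does not oscillate. The average system is therefore

$$
\dot{\tilde\theta}_{\rm av}\in-K\,\mathcal U(\hat G_{\rm av}),\qquad \dot{\hat G}_{\rm av}=\omega_l(H\tilde\theta_{\rm av}-\hat G_{\rm av}), \tag{7}
$$

or, in the variables (6),

$$
w''+w'=-Bu,\qquad u\in\mathcal U(w),\qquad \xi=w+w'. \tag{8}
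$$

The cutoff has disappeared from (8). It sets the scale of the motion but cannot affect stability.

The next lemma adapts a standard averaging argument [14] to this inclusion.

**Lemma 1.**

(a) Let $\omega^{(j)}\to\infty$, and take corresponding solutions of (3)–(5) on intervals $[t_j,t_j+t_0]$, with bounded initial data. A subsequence of $X_j(t_j+\cdot)$ converges uniformly to a solution of (7).

(b) Let $\mathcal A$ be a compact asymptotically stable set of (7) that uniformly attracts a compact set $\mathcal K$. Given $\varepsilon,R>0$, there are $\delta,t_0,\omega_0>0$ such that the following holds for $\omega\ge\omega_0$ and $|\eta(0)|\le R$. If $X(0)$ is within $\delta$ of $\mathcal A$, then $X(t)$ is within $\varepsilon$ of $\mathcal A$ for all $t\geq0$. If $X(0)\in\mathcal K$, the same bound holds for all $t\ge t_0$.

*Proof.* (a) The speed of $\tilde\theta_j$ is at most $\|K\|$. Hence $\tilde\theta_j,\eta_j,\hat G_j$ and their derivatives are uniformly bounded on the intervals. Integration by parts shows that integrals of $\Delta$ over subintervals are $O(1/\omega^{(j)})$. Along a subsequence, $X_j$ converges uniformly and $u_j$ converges weakly-$*$ to some $u$ with $\|u\|\le1$. Wherever the limit $G$ of $\hat G_j$ is nonzero, $u_j\to G/\|G\|$. Thus the limit solves (7).

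(b) Choose $\delta<\varepsilon$ so that the closed $\delta$-neighborhood $\mathcal N$ of $\mathcal A$ is uniformly attracted and average solutions from $\mathcal N$ stay within $\varepsilon/2$ of $\mathcal A$. Choose $t_0$ so that average solutions from $\mathcal K\cup\mathcal N$ are within $\delta/2$ of $\mathcal A$ at time $t_0$.

By (a), for large $\omega$, any initial time and bounded $\eta$, actual solutions from $\mathcal K\cup\mathcal N$ lie in $\mathcal N$ after time $t_0$. Those from $\mathcal N$ stay within $\varepsilon$ of $\mathcal A$ meanwhile. This step can be repeated indefinitely, because $\tilde\theta$ stays in a fixed ball during each step and $|\eta|\le\max\{R,\sup|y|\}$. ∎

### 2.5 Stability Analysis

**Theorem 1.** Let Assumption 2 hold, and let $\omega_l>0$.

(i) If $HK$ is symmetric, the origin of (7) is globally asymptotically stable. A solution with nonzero initial state never reaches the origin, and satisfies

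$$
0<\limsup_{t\to\infty}e^{\omega_lt/3}\|\tilde\theta_{\rm av}(t)\|<\infty .
$$

(ii) If $HK$ is not symmetric, the origin of (7) is unstable. There is a solution that starts at the origin and satisfies $\kappa t^2\le\|\hat G_{\rm av}(t)\|\le Ct^2$ for small $t$. There is also a periodic solution along which $\hat G_{\rm av}$ never vanishes. Its period and amplitude are proportional to $1/\omega_l$.

The proof needs three lemmas. The first allows a disturbance, which will be used in Theorems 2 and 4.

**Lemma 2.** Let $B_0=B_0^\top\succ0$, put $\|x\|_*^2=x^\top B_0^{-1}x$, and define

$$
V=\tfrac12\|w'+\tfrac23w\|_*^2+\tfrac19\|w\|_*^2+\|w\|. \tag{9}
$$

There are constants $C,\kappa,d_0>0$, depending only on spectral bounds for $B_0$, such that solutions of $w''+w'=-B_0u+d(\tau)$, $u\in\mathcal U(w)$, have the following properties.

(a) $|V'+\frac23V|\le CV^{3/2}+C\|d\|\sqrt V$ almost everywhere.

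(b) $V'\le-\kappa\min\{V,\sqrt V\}+C\|d\|^2$ at almost every time when $\|d\|\le d_0$.

(c) If $d\to0$ and $\xi=w+w'=o(e^{-\tau/3})$, then $V=o(e^{-2\tau/3})$.

*Proof.* We have $u^\top w=\|w\|$. Also $\|w\|'=u^\top w'$ almost everywhere, since $w'=0$ almost everywhere on $\{w=0\}$. Differentiating (9) gives

$$
V'=-\tfrac13\|w'\|_*^2-\tfrac23\|w\|+d^\top B_0^{-1}(w'+\tfrac23w). \tag{10}
$$

Consequently,

$$
V'+\tfrac23V=\tfrac49w^\top B_0^{-1}w'+\tfrac29\|w\|_*^2+d^\top B_0^{-1}(w'+\tfrac23w).
$$

Part (a) follows from $\|w\|\le V$ and $\|w\|+\|w'\|\le C\sqrt V$.

For (b), put $Y=\|w'\|_*^2+\|w\|$. For small $d$, (10) and Young's inequality give $V'\le-Y/6+C\|d\|^2$. Moreover $V\le C(Y+Y^2)$, which proves (b).

For (c), the equation $w'=\xi-w$ shows that $w$ and $w'$ are $o(e^{-\tau/3})$. Suppose that $\|w(\tau_j)\|\ge\varepsilon h_j^2$, where $h_j=e^{-\tau_j/3}$ and $\tau_j\to\infty$. On $[\tau_j,\tau_j+h_j]$ the vector $w$ changes by $o(h_j^2)$, so $u=u(\tau_j)+o(1)$. Then $\xi$ changes by $-h_j(B_0u(\tau_j)+o(1))$, contradicting $\xi=o(h_j)$. Hence $w=o(e^{-2\tau/3})$, and (c) follows. ∎

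**Lemma 3.** If $-B$ is Hurwitz, every solution of (8) satisfies $\limsup_{\tau\to\infty}(\|w\|+\|w'\|)\le C$. The constant is uniform on compact sets of such matrices.

*Proof.* The equation $(w')'=-w'-Bu$ gives $\limsup\|w'\|\le\|B\|$. Let $P_0\succ0$ solve $P_0B+B^\top P_0=2I$. Then

$$
(\xi^\top P_0\xi)'=-2\|w\|-2w'^\top P_0Bu\le-2\|\xi\|+2(1+\|P_0B\|)\|w'\|.
$$

This bounds $\xi$ ultimately, and $P_0$ depends continuously on $B$. ∎

We now construct rotating solutions in the plane. Let $\mathcal B$ be the set of real $2\times2$ matrices $B=(b_{ij})$ with $-B$ Hurwitz. Fix $c\in\{0,2/9\}$ and consider

$$
W''+\nu W'+c\nu^2W=-B\frac W{\|W\|}, \tag{11}
$$

where the real parameter $\nu$ is one of the unknowns. Write

$$
W=re,\qquad e=(\cos\varphi,\sin\varphi),\qquad L=\det(W,W')=r^2\varphi'.
$$

A *half-turn solution* is a triple $(W,\nu,T)$, with $T>0$, in which $W$ solves (11) on $\mathbb R$ and

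$$
L>0,\qquad W(s+T)=-W(s),\qquad \varphi(s+T)=\varphi(s)+\pi .
$$

Time shifts preserve these properties, as do the scalings $(W,\nu,T)\mapsto(b^2W(\cdot/b),\nu/b,bT)$ with $b>0$. Call the solution *normalized* if $T=\pi$ and $\varphi(0)=0$. If $\nu\neq0$, of either sign, then

$$
w(\tau)=\nu^2W(\tau/\nu)\quad\text{is a periodic solution of}\quad w''+w'+cw=-B\frac{w}{\|w\|}. \tag{12}
$$

**Lemma 4.** Let $B\in\mathcal B$ and $c\in\{0,2/9\}$.

(a) With $P=I+\det(B)(BB^\top)^{-1}\succ0$, every half-turn solution satisfies

$$
\nu\int_0^TW'^\top PW'\,ds=(b_{12}-b_{21})\int_0^T\frac Lr\,ds. \tag{13}
$$

In particular, $\nu=0$ if and only if $B$ is symmetric.

(b) As $B$ ranges over a compact subset of $\mathcal B$, the triples $(B,\nu,W)$ given by normalized half-turn solutions form a compact set, with $W$ in the $C^2$ topology.

(c) A half-turn solution exists.

*Proof.* **Step 1: the identity.** Let $J$ be the rotation through $\pi/2$. Then

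$$
PB=B+\det(B)B^{-\top}=(\operatorname{tr}B)I+(b_{21}-b_{12})J.
$$

Multiply (11) by $W'^\top P$ and integrate over $[0,T]$. The terms $W'^\top PW''$, $W'^\top PW$ and $W'^\top e=r'$ are derivatives of $T$-periodic functions. Since $W'^\top Je=L/r$, what remains is (13).

In Steps 2 and 3, $B$ ranges over a compact subset of $\mathcal B$.

**Step 2: $|\nu|T$ is bounded.** Suppose that $\ell_j=|\nu_j|T_j\to\infty$ and $B_j\to B\in\mathcal B$. The periodic functions $w_j$ from (12), and their derivatives, are uniformly bounded. For $c=0$ this is Lemma 3. For $c=2/9$ it holds because $z^2+z+2/9$ is Hurwitz and the forcing is bounded.

The direction of $w_j$ turns monotonically through $\pi$ in time $\ell_j$. Cut such an interval into $\lfloor\sqrt{\ell_j}\rfloor$ equal pieces. On one piece $I_j$, whose length tends to infinity, the direction turns through at most $\pi/\lfloor\sqrt{\ell_j}\rfloor$.

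Along a subsequence, the direction on $I_j$ tends uniformly to a unit vector $\bar e$, and the mean of $\|w_j\|$ on $I_j$ tends to some $\bar r\ge0$. Averaging (12) over $I_j$ gives $c\bar r\bar e=-B\bar e$ in the limit. Thus $B$ has a nonpositive eigenvalue, a contradiction.

**Step 3: no collision with the origin.** Take $T=\pi$, so that $\nu$ is bounded. Factor

$$
z^2+\nu z+c\nu^2=(z+\alpha)(z+\beta),\qquad (\alpha,\beta)=(0,\nu)\ \text{ or }\ (\nu/3,2\nu/3).
$$

If $f(s+\pi)=-f(s)$, the unique solution of $v'+\alpha v=f$ with the same antiperiodicity is

$$
(g_\alpha*f)(s)=\int_0^\pi g_\alpha(x)f(s-x)\,dx,\qquad g_\alpha(x)=\frac{\exp(-\alpha x)}{1+\exp(-\alpha\pi)} .
$$

With $f=-Be$, we obtain

$$
W=g_\alpha*(g_\beta*f),\qquad W'+\alpha W=g_\beta*f,\qquad W'+\beta W=g_\alpha*f .
$$

Hence $W$, $W'$ and $W''$ are uniformly bounded.

Next, $\det(W'+\alpha W,W'+\beta W)=(\alpha-\beta)L$. Expand the left side as a double integral, and combine the points $(x,z)$ and $(z,x)$. This gives

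$$
L(s)=\det B\iint_{0<x<z<\pi}g_\alpha(x)g_\beta(x)\,k(z-x)\,\sin\big(\varphi(s-x)-\varphi(s-z)\big)\,dx\,dz, \tag{14}
$$

where

$$
k(h)=\frac{\exp(-\alpha h)-\exp(-\beta h)}{\beta-\alpha}.
$$

For $\nu=0$, formula (14) holds with $k(h)=h$, by continuity in $(\alpha,\beta)$ with $f$ fixed.

The sine in (14) is nonnegative, because its argument lies in $[0,\pi]$. Also $g_\alpha g_\beta\geq\kappa$ and $k(h)\ge\kappa h$. Let $\operatorname{dist}$ denote distance on $\mathbb R/\pi\mathbb Z$. Since $z-x\ge\operatorname{dist}(x,z)$, periodicity and symmetry give, for every $s$,

$$
L(s)\ge\kappa D,\qquad D:=\int_0^\pi\!\!\int_0^\pi\operatorname{dist}(x,z)\,\big|\sin(\varphi(x)-\varphi(z))\big|\,dx\,dz. \tag{15}
$$

Put $m=\min L>0$ and $\varepsilon=\min r$. Shift time so that $r(0)=\varepsilon$, and suppose that $\varepsilon<\pi/4$. For $s\ge0$ we have $r(s)\le C(\varepsilon+s)$, and hence

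$$
\varphi'(s)\ge\frac{\kappa m}{(\varepsilon+s)^2}.
$$

For $x\in[\varepsilon,\pi/4]$ and $z\in[\pi/2,3\pi/4]$, it follows that

$$
\begin{aligned}
\varphi(z)-\varphi(x)&\ge\varphi(2x)-\varphi(x)\ge\kappa m/x,\\
\pi-\big(\varphi(z)-\varphi(x)\big)&\ge\varphi(x)-\varphi(0)\ge\kappa m/x .
\end{aligned}
$$

On this rectangle, therefore, $\sin(\varphi(z)-\varphi(x))\ge\kappa m/x$ and $\operatorname{dist}(x,z)\ge\pi/4$. Substitution in (15) gives

$$
m\ge\kappa\,m\,\log\frac{\pi}{4\varepsilon}.
$$

Dividing by $m$ shows that $\varepsilon$ is uniformly bounded away from zero.

By Arzelà–Ascoli and (11), any sequence of normalized solutions now has a subsequence converging in $C^2$. The limit solves (11), avoids the origin, and satisfies $\varphi'\ge0$ and $\varphi(s+\pi)=\varphi(s)+\pi$. Inequality (15) passes to the limit. There $D>0$, because $\varphi$ is continuous and nonconstant. Thus $L>0$ in the limit, which proves (b).

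**Step 4: for $B=I$, every half-turn solution is circular.** In polar coordinates, (11) with $B=I$ reads

$$
L'=-\nu L,\qquad r''=L^2/r^3-1-\nu r'-c\nu^2r. \tag{16}
$$

By (13), $\nu=0$, so $L$ is constant. Suppose that $r$ is not constant. Shift time and rotate the axes so that $r$ is maximal at $s=0$ and $\varphi(0)=0$. By uniqueness for (16), $r''(0)<0$ and $r$ is even. Since $r$ is $T$-periodic, $r'(T/2)=0$ and $\varphi(T/2)=\pi/2$.

Let $s_1\in(0,T/2]$ be the first positive zero of $r'$. On $(0,s_1)$ we have $r'<0$ and $W_1W_2>0$. At $s_1$ we have $r''\ge0$, that is, $\|W'\|^2\ge r$. The quantity

$$
\mathcal I=W_1'W_2'+W_1W_2/r
$$

satisfies $\mathcal I(0)=0$ and $\mathcal I'=-r'W_1W_2/r^2>0$ on $(0,s_1)$. But at $s_1$,

$$
\mathcal I=(r-\|W'\|^2)\sin\varphi\cos\varphi\le0,
$$

a contradiction. Up to shifts and scalings, the only half-turn solution is $W=(\cos s,\sin s)$.

**Step 5: degree.** The matrices $B_\lambda=(1-\lambda)I+\lambda B$, for $0\le\lambda\le1$, lie in $\mathcal B$. Solve (11) for $B_\lambda$ with $W(0)=(1,0)$ and $W'(0)=(p,q)$. Let $\mathcal O$ be the set of $(\lambda,p,q,\nu)$ for which $\varphi$ reaches $\pi$ at some time $T>0$, with $L>0$ on $[0,T]$. This set is relatively open in $[0,1]\times\mathbb R^3$, and $T$ is smooth on it. Define

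$$
F_\lambda(p,q,\nu)=\big(r(T)-1,\ r'(T)-p,\ L(T)-q\big).
$$

Equation (11) is odd in $W$. Hence the zeros of $F$ are exactly the half-turn solutions with $W(0)=(1,0)$. They arise from normalized solutions by a continuous rescaling, so (b) shows that the zero set is compact in $\mathcal O$. For a homotopy on a relatively open set with compact zero set, the Brouwer degree is independent of $\lambda$ [15].

By Step 4, the only zero of $F_0$ is $(0,1,0)$. We check that it is nondegenerate. Along the circle, $r,r',L$ are constant, so the variation of $T$ does not contribute to $DF_0$. Let $(\delta p,\delta q,\delta\nu)$ lie in the kernel. By (16), the third component gives $-\pi\,\delta\nu=0$. Then

$$
\delta r''+3\,\delta r=2\,\delta q,\qquad \delta r(0)=0,\qquad \delta r'(0)=\delta p,
$$

and the first two components say that $\delta r$ is $\pi$-periodic. Since $\sqrt3$ is not an even integer, $\delta r$ is constant. Hence $\delta r=0$ and $\delta p=\delta q=0$.

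The degree is therefore $\pm1$, and $F_1$ has a zero. This proves (c). ∎

**Proof of Theorem 1.** (i) Here $B\succ0$, so Lemma 2 applies with $B_0=B$ and $d=0$. Part (b) gives global asymptotic stability. Along a solution, part (a) gives $|V'|\le CV$, so a positive $V$ never vanishes. It also gives

$$
(\log V)'=-\tfrac23+O(\sqrt V).
$$

As $V\to0$, the decay is exponential and $\sqrt V$ is integrable. Consequently $e^{2\tau/3}V$ has a finite positive limit. The upper bound in the theorem follows from $\|\xi\|\le C\sqrt V$, and the lower bound from Lemma 2(c).

(ii) There is a $B$-invariant plane on which $B$ is not self-adjoint. If $B$ has a nonreal eigenvalue or a nontrivial real Jordan chain, take the associated plane. Otherwise $B$ is diagonalizable over $\mathbb R$. Since it is not symmetric, two eigenvectors with different eigenvalues are not orthogonal, and we take their span.

Solutions of the planar equation are solutions of (8). In an orthonormal basis of the plane, we may thus assume $B\in\mathcal B$ and $b_{12}\ne b_{21}$.

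Lemma 4 with $c=0$ gives a half-turn solution with $\nu\ne0$. By (12), it yields a periodic solution of (8) avoiding $w=0$. Its dependence on $\omega_l$ follows from (6).

For instability, consider the autonomous system in a new time $\sigma$,

$$
Z_{\sigma\sigma}+Z_\sigma+\tfrac29(1-\rho^2)Z=-B\frac Z{\|Z\|},\qquad \rho_\sigma=\tfrac13\rho(1-\rho). \tag{17}
$$

Given a solution with $0<\rho<1$, set $\tau=-3\log(1-\rho)$ and $w=\rho^2Z$. Then $d\tau/d\sigma=\rho$, and

$$
w'=\rho Z_\sigma+\tfrac23\rho(1-\rho)Z,\qquad
w''=Z_{\sigma\sigma}+(1-\rho)Z_\sigma+\tfrac29(1-\rho)(1-2\rho)Z .
$$

Adding these expressions shows that $w$ solves (8).

Lemma 4 with $c=2/9$, together with (12), gives a periodic orbit of (17) in $\{\rho=0\}$. Let $\ell$ be its period. The orbit avoids $Z=0$, so its Poincaré map is smooth. The linearized map has the left eigenvector $d\rho$, with eigenvalue $\exp(\ell/3)>1$. Hence $d\rho$ does not vanish on the sum $E^u$ of the generalized eigenspaces for eigenvalues outside the unit circle.

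By the unstable manifold theorem, there is a $C^1$ manifold tangent to $E^u$ whose points tend to the fixed point under backward iteration. No hyperbolicity is required in the other directions [16]. This manifold contains a point with $0<\rho<1$.

Along the solution through that point, as $\sigma\to-\infty$, the pair $(Z,Z_\sigma)$ is bounded and $Z$ is bounded away from zero. At the same time $\tau\downarrow0$ and $\rho\sim\tau/3$. Thus

$$
\kappa\tau^2\le\|w(\tau)\|\le C\tau^2,\qquad w'(\tau)=O(\tau).
$$

Setting $w(0)=w'(0)=0$ gives the required solution. Its states at small positive times are arbitrarily close to the origin and later reach a fixed nonzero state, so the origin is unstable. ∎

**Remark 2.** If $HK=K^\top H$ for an open set of Hessians, linearity extends this identity to all symmetric $H$. Then $K$ is symmetric and commutes with every symmetric matrix. Under Assumption 2, only the gains $K=kI$ are therefore stable for an open set of Hessians.

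Unequal gains can be recovered by placing them inside the norm. For $K=K^\top\succ0$, use

$$
\dot{\hat\theta}=-\frac{K\hat G}{\sqrt{\hat G^\top K\hat G}} .
$$

With $w=\omega_lK^{1/2}\hat G_{\rm av}$, the average system is (8) with $B=K^{1/2}HK^{1/2}$. Theorem 1(i) then applies for every $H\succ0$.

The next result gives the size of the residual set. Define

$$
\mathcal R=\sup\ \limsup_{t\to\infty}\|\tilde\theta_{\rm av}(t)\|,
$$

where the supremum is over all solutions of (7).

**Theorem 2.** Let $H$ and $K$ be symmetric, with spectra in $[\mu_1,\mu_2]\subset(0,\infty)$. There are $\kappa,C>0$, depending only on $n,\mu_1,\mu_2$, such that

$$
\kappa\,\frac{\|HK-KH\|}{\omega_l}\le\mathcal R\le C\,\frac{\|HK-KH\|}{\omega_l}.
$$

*Proof.* The matrices $B=HK$ form a compact set, and their eigenvalues lie in $[\mu_1^2,\mu_2^2]$. Put $\varepsilon=\|B-B^\top\|=\|HK-KH\|$. By (6), it suffices to estimate $\xi$.

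By compactness, $B_0=(B+B^\top)/2\succeq\frac12\mu_1^2I$ whenever $\varepsilon$ is below a uniform threshold $\varepsilon_0$. Apply Lemma 2(b) with $d=(B_0-B)u$, decreasing $\varepsilon_0$ if necessary. It gives $\limsup V\le C\varepsilon^2$, and so $\limsup\|\xi\|\le C\varepsilon$. For $\varepsilon\ge\varepsilon_0$, the same bound follows from Lemma 3.

For the lower bound, assume $\varepsilon>0$. Let $o_i$ be an orthonormal eigenbasis of $K^{1/2}HK^{1/2}$. The vectors $v_i=K^{-1/2}o_i$ form a uniformly conditioned eigenbasis of $B$. Hence some pair satisfies

$$
|v_i^\top(B-B^\top)v_j|\ge\kappa\varepsilon.
$$

In an orthonormal basis of their span, the restriction of $B$ lies in a fixed compact subset of $\mathcal B$ and has $|b_{12}-b_{21}|\ge\kappa\varepsilon$.

Take a normalized half-turn solution with $c=0$. Lemma 4(b) and (13) give $|\nu|\ge\kappa\varepsilon$ and $L/r\ge\kappa$. On the periodic solution (12), $\xi=\nu W'+\nu^2W$. At a maximum of $r$, the vectors $W$ and $W'$ are orthogonal, so $\|\xi\|\ge|\nu|L/r\ge\kappa\varepsilon$. ∎

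We now return to the non-average system.

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix $\omega_l$, $\omega_h$ and $a=(a_1,\dots,a_n)$.

(i) Suppose that $HK$ is symmetric. Given $\varepsilon,R>0$, there are $\delta,t_0,\omega_0>0$ such that, for $\omega\ge\omega_0$ and $|\eta(0)|\le R$,

$$
\|X(t)\|\le\varepsilon,\qquad \|\theta(t)-\theta^*\|\le\|a\|+\varepsilon,\qquad |y(t)-Q^*|\le\tfrac12\|H\|(\|a\|+\varepsilon)^2 .
$$

These bounds hold for all $t\ge0$ if $\|X(0)\|\le\delta$, and for all $t\ge t_0$ if $\|X(0)\|\le R$.

(ii) Suppose that $HK$ is not symmetric, and fix $\eta(0)$. There is $\delta_*>0$, depending only on $H$ and $K$, with two properties.

- Every neighborhood of $X=0$ contains an initial state from which, for all sufficiently large $\omega$, the solution reaches $\|\tilde\theta\|\ge\delta_*/\omega_l$.
- There is an initial state, independent of $a$ and $\omega$, such that for each $t_0$ and all sufficiently large $\omega$, one has $\|\tilde\theta(t)\|\ge\delta_*/\omega_l$ at some $t\ge t_0$.

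*Proof.* Part (i) follows from Lemma 1(b) and (1), since Lemma 2(b) gives uniform attraction of bounded sets.

For (ii), take the solution of (8) that leaves the origin. Choose $\tau_0>0$ with $w\ne0$ on $(0,\tau_0]$ and $\xi(\tau_0)\ne0$. This is possible because $\xi'=-Bu\neq0$ there. Start from its state at an arbitrarily small $\tau_1>0$. The average solution is unique on $[\tau_1,\tau_0]$, so Lemma 1(a) shows that the actual solutions converge to it as $\omega\to\infty$.

The same argument applies to the periodic solution on any finite interval. Choose $\delta_*$ smaller than both $\|H^{-1}\xi(\tau_0)\|$ and the maximum of $\|H^{-1}\xi\|$ on the periodic solution. ∎

In case (ii), no estimate $\|\theta(t)-\theta^*\|\le C(\|a\|+1/\omega)$ can hold after a settling time independent of $\omega$, with $C$ independent of $a$ and $\omega$.

## 3. Newton-based Unit Vector Extremum Seeking Control

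The Newton-based scheme [1, 3] uses the symmetric demodulation matrix

$$
N_{ii}=-\frac8{a_i^2}\cos2\omega_it,\qquad N_{ij}=\frac4{a_ia_j}\sin\omega_it\,\sin\omega_jt\quad(i\neq j).
$$

This matrix is even in $t$ and has zero mean. Expanding $\frac12S^\top HS$ in cosines and using Assumption 1 shows that $N(t)(y-\eta)$ has mean $H$ for frozen $\tilde\theta$ and $\eta$.

### 3.1 Newton-based Unit Vector Control Law

Keep the filters (3), fix $\omega_r>0$, and replace (4) by

$$
\dot{\hat\theta}\in-K\,\mathcal U(\Gamma\hat G),\qquad \dot\Gamma=\omega_r\Gamma-\omega_r\Gamma N(t)(y-\eta)\Gamma . \tag{18}
$$

### 3.2 Average Closed-loop System

The inverse $\Lambda=\Gamma^{-1}$ satisfies the linear equation $\dot\Lambda=\omega_r(N(t)(y-\eta)-\Lambda)$. Its average has the solution

$$
\Lambda_{\rm av}(t)=H+e^{-\omega_rt}(\Lambda(0)-H), \tag{19}
$$

which stays symmetric and positive definite if $\Gamma(0)$ is. In the variables

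$$
\tau=\omega_lt,\qquad w=\omega_lH^{-1}\hat G_{\rm av},\qquad \xi=\omega_l\tilde\theta_{\rm av},
$$

the remaining average equations are

$$
w''+w'\in-K\,\mathcal U(\Gamma_{\rm av}Hw),\qquad \xi=w+w'. \tag{20}
$$

### 3.3 Stability Analysis

**Theorem 4.** Let $K$ and $\Gamma(0)$ be symmetric and positive definite, and let $\omega_l,\omega_r>0$.

(i) The equilibrium $(\tilde\theta_{\rm av},\hat G_{\rm av},\Gamma_{\rm av})=(0,0,H^{-1})$ is asymptotically stable. Every solution converges to it and satisfies

$$
\|\tilde\theta_{\rm av}(t)\|+\|\hat G_{\rm av}(t)\|=O\big(e^{-\min\{\omega_l/3,\ \omega_r\}t}\big),
$$

with an additional factor $1+t$ if $\omega_r=\omega_l/3$.

(ii) Let $n\ge2$ and fix $\Gamma(0)$. For almost every $(\tilde\theta_{\rm av}(0),\hat G_{\rm av}(0))$, the estimate $\hat G_{\rm av}(t)$ never vanishes, and

$$
\limsup_{t\to\infty}e^{\omega_lt/3}\|\tilde\theta_{\rm av}(t)\|>0 .
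$$

(iii) Let $\Gamma(0)$ range over a compact set of symmetric positive definite matrices. Given $\varepsilon,R>0$, there are $t_0,\omega_0$ such that, for $\omega\ge\omega_0$ and $\|X(0)\|,|\eta(0)|\le R$, the non-average loop (3), (18) satisfies the bounds of Theorem 3(i) for all $t\ge t_0$.

*Proof.* (i) For $w\ne0$,

$$
\left\|\frac{\Gamma_{\rm av}Hw}{\|\Gamma_{\rm av}Hw\|}-\frac w{\|w\|}\right\|\le2\|\Gamma_{\rm av}H-I\|.
$$

At $w=0$, both sets $\mathcal U$ are the unit ball. Thus (20) has the form in Lemma 2 with $B_0=K$. By (19), the disturbance satisfies

$$
\|d(\tau)\|\le C\|\Lambda(0)-H\|e^{-\gamma\tau},\qquad \gamma=\omega_r/\omega_l .
$$

After a finite time $\|d\|\le d_0$, and until then the solution stays bounded because $\xi'$ is bounded. Lemma 2(b) now gives stability and convergence, uniformly on compact sets of initial data.

By Lemma 2(a), $v=\sqrt V$ is locally Lipschitz and satisfies

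$$
v'\le(-\tfrac13+Cv)v+Ce^{-\gamma\tau}.
$$

Since $v\to0$, this inequality first shows that $v$ is integrable. Gronwall's inequality then gives

$$
v(\tau)\le Ce^{-\tau/3}+C\int_0^\tau e^{-(\tau-\sigma)/3}e^{-\gamma\sigma}\,d\sigma ,
$$

which proves the rate.

(ii) Away from $w=0$, the vector field of (20) in $(w,w')$ is smooth and has divergence $-n$. On solutions that avoid $w=0$, the flow over $[0,\tau]$ therefore multiplies volume by $e^{-n\tau}$.

Fix a bounded set of initial states with $w(0)\ne0$, and a finite time horizon. Then $\|w'\|\le C$. Solutions whose first zero of $w$ lies in $(jh,(j+1)h]$ belong, at time $jh$, to the set

$$
\{\|w\|\le Ch,\ \|w'\|\le C\}.
$$

Their initial states have measure $O(h^n)$. Summing over $j$ gives $O(h^{n-1})$, which tends to zero with $h$. Thus almost every solution avoids $w=0$ for all time.

Among these solutions, let $A_{\varepsilon,k}$ be the set of initial states with $V(\tau)\le\varepsilon^2e^{-2\tau/3}$ for all $\tau\ge k$. At time $k$ they lie in

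$$
\{\|w\|\le\varepsilon^2e^{-2k/3},\ \|w'\|\le C\varepsilon e^{-k/3}\},
$$

whose volume is at most $C\varepsilon^{3n}e^{-nk}$. Hence $A_{\varepsilon,k}$ has measure at most $C\varepsilon^{3n}$. These sets increase with $k$, and $\varepsilon$ is arbitrary. The initial states with $V=o(e^{-2\tau/3})$ therefore form a null set, and Lemma 2(c) completes the proof of (ii).

(iii) The proof of Lemma 1 applies with $\Lambda$ as an additional filter state. On each finite interval, $\Lambda$ differs from (19) by $O(1/\omega)$. It therefore stays invertible for large $\omega$, and $\Gamma$ does not escape. The stability and uniform attraction proved in (i) give the claim. ∎

**Remark 3.** Convergence of the Riccati filter is essential. If $\Gamma$ is frozen at an inexact value, then $w=\omega_l\Gamma\hat G_{\rm av}$ satisfies (8) with $B=\Gamma HK$. When $-B$ is Hurwitz, the criterion of Theorem 1 again applies.

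## 4. Illustrative Examples

The results in this section are analytical. The example in [1] has

$$
H=\begin{pmatrix}100&30\\30&20\end{pmatrix}
$$

and equal gains, so it falls under Theorem 1(i). For $K=\operatorname{diag}(k_1,k_2)\succ0$, however, $\|HK-KH\|=30|k_1-k_2|$. Any difference between the two gains makes the optimum unstable for the filtered average loop.

Near the identity, the periodic solution is an attracting limit cycle whose size can be computed.

**Proposition 5.** Let $n=2$ and $HK=I+\varepsilon E$, where $E$ is fixed and $E_{12}\ne E_{21}$. Put $\chi=|\varepsilon(E_{12}-E_{21})|/2$. For sufficiently small $\varepsilon\ne0$, system (7) has an orbitally exponentially stable periodic solution with

$$
\|H\tilde\theta_{\rm av}(t)\|=\frac{\chi}{\omega_l}\big(1+O(\varepsilon)\big),\qquad \text{period}=\frac{2\pi\chi}{\omega_l}\big(1+O(\varepsilon)\big).
$$

For all sufficiently large $\omega$, non-average solutions starting near this cycle, with $\eta(0)$ in a fixed bounded set, satisfy $\|H\tilde\theta(t)\|\ge\chi/(2\omega_l)$ for all $t\geq0$.

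*Proof.* Take $c=0$. The nondegeneracy in Step 5 of Lemma 4 and the implicit function theorem give a locally unique smooth branch of half-turn solutions for $B$ near $I$. By (13),

$$
\nu=\tfrac12(b_{12}-b_{21})\big(1+O(\|B-I\|)\big).
$$

Interchanging the coordinates if necessary, assume $\nu>0$. The amplitude and period follow from (12).

Consider the half-turn return map of (11) in the variables $(r,r',L)$, with $\nu$ fixed at its value on the branch. At $B=I$, its multipliers are $1$ and $\exp(\pm i\sqrt3\pi)$. They are simple, so their log-moduli are smooth functions of $B$.

By local uniqueness, these functions are invariant under conjugating $B$ by a rotation. Their differentials at $I$ therefore vanish on symmetric traceless matrices. They also vanish in the direction $I$, since multiplying $B$ by a positive constant only rescales solutions. It remains to compute them along $B=I-\nu J$.

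For this matrix, the polar equations are

$$
r''=L^2/r^3-1-\nu r',\qquad L'=\nu(r-L).
$$

Their linearization at $r=L=1$ has characteristic polynomial

$$
z^3+2\nu z^2+(3+\nu^2)z+\nu .
$$

The real root is $-\nu/3+O(\nu^2)$, and the other two roots have real part $-5\nu/6+O(\nu^2)$.

For $B=I+\varepsilon E$, the log-moduli are consequently $-\pi\chi/3+O(\varepsilon^2)$ and, twice, $-5\pi\chi/6+O(\varepsilon^2)$. All are negative for small $\varepsilon\neq0$. The last assertion follows from Lemma 1(b). ∎

For instance, take small $\varepsilon>0$ and the usual diagonal scaling $k_i=1/H_{ii}$, with

$$
H=\begin{pmatrix}1&\varepsilon\\ \varepsilon&2\end{pmatrix},\qquad K=\operatorname{diag}(1,\tfrac12).
$$

The eigenvalues of $HK$ are $1\pm\varepsilon/\sqrt2$, so the idealized model converges in finite time. With proportional feedback, the filtered average loop $\ddot G+\omega_l\dot G+\omega_lHKG=0$ is exponentially stable.

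The filtered unit vector loop instead has an attracting cycle on which $\|H\tilde\theta_{\rm av}\|\approx\varepsilon/(4\omega_l)$. With the same gain, the average loops of Remark 2 and of (18) both converge to the optimum.

## 5. Conclusions

On quadratic maps, the first-order low-pass filter decides which unit vector gains can be used. Among the gains that make the idealized Gradient-based loop finite-time stable, exactly those with $HK$ symmetric remain stable. For these gains, finite-time convergence becomes exponential convergence at one third of the filter cutoff, independently of the Hessian and the gain. Every other such gain produces instability and a periodic oscillation. Weighting the norm by a symmetric positive definite gain, or using the Newton-based scheme, restores convergence.

In the nonsymmetric case, we have not shown that all or almost all solutions fail to converge. Attraction to the periodic solution was proved only for two inputs and $HK$ near the identity. Describing the full attractor, and treating different cutoffs in different channels, are left open.
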